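# The Sample Complexity of Forgiving 0-1 Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forgiving loss takes the values 0 and 1 but may accept many outputs for one label. We determine the agnostic sample complexity of proper learning for every such loss and every hypothesis class, with no finiteness or non-domination assumption. At constant confidence it is the realizable sample complexity plus a new combinatorial parameter, the *splitting dimension*. This parameter measures how much training error is saved by fitting two random halves of a data set separately. Our bounds match up to universal constants in the splitting term and a factor $\log^2(1/\epsilon)$ in the realizable term, and we also identify the dependence on confidence. As consequences, agnostic learning, proper or improper, costs at most $\tilde O(1/\epsilon)$ times as much as realizable learning, and forgiveness can lower the sample complexity by an unbounded factor.

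## 1 Introduction

Many prediction tasks have several right answers. A sentence has many paraphrases, a ranking may be judged only on its top entries, and a list is correct if it contains the label. Such tasks are modelled by a loss $\ell:\mathcal Z\times\mathcal Y\to\{0,1\}$ that may vanish on many pairs.

Trauger, Trauger and Tewari (2025) call these losses *forgiving*. They prove that their Generalized Natarajan dimension characterizes learnability when there are $k<\infty$ inequivalent outputs and no output dominates another. Their learner uses $O((\mathrm{GNdim}\cdot\log k+\log(1/\delta))/\epsilon^2)$ examples. They ask what happens with dominated outputs, whether infinite spaces reproduce the division between the Natarajan and DS dimensions, and whether tight bounds would reveal savings from forgiveness.

We address these questions together by determining the sample complexity of every problem in their learning model. Our contributions are the following.

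1. We introduce the splitting dimension $\mathrm{Sdim}_\epsilon$. For every $\{0,1\}$-valued loss and every class, we prove that
$$m_{\rm agnostic}(\epsilon,\delta)\ \approx\ m_{\rm realizable}(\epsilon)+\mathrm{Sdim}_\epsilon+B_\epsilon\log(1/\delta),$$
where $B_\epsilon\le1/\epsilon^2$ is defined by pairs of hypotheses (Theorem 1). The lower bounds hold for each problem individually.
2. We give a black-box reduction from agnostic to realizable learning with overhead $\tilde O(1/\epsilon)$. This is optimal up to logarithms and also applies to improper learners. The previous general overhead was $1/\epsilon^2$.
3. We compute the leading term for all finite problems. Three natural losses with the same $k$ and the same $\mathrm{GNdim}=d$ have sample complexities of order $d\log k/(k\epsilon^2)$, $d/\epsilon^2$ and $d\log k/\epsilon^2$.

Sections 2 and 3 fix the notation and the setting. Section 4 states the characterization and compares the new dimension with older ones. Section 5 gives applications, and Section 6 lists what remains open. The main proofs are in the appendices.

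### 1.1 Related Works

For the multiclass 0-1 loss, Brukhim et al. (2022) characterized improper learnability by the DS dimension. Cohen et al. (2025) and Pabbaraju (2026) showed that the agnostic sample complexity is $\tilde\Theta(\mathrm{DS}/\epsilon+\mathrm{Ndim}/\epsilon^2)$, and Pabbaraju proved an analogue for list learning. These decompositions are the closest precedents for ours. They combine predictors by voting or by pooling labels, which a general loss does not allow. Zou (2026) obtained optimal agnostic bounds for partial concept classes. Hanneke et al. (2026) characterized learnability in several models with multiple correct answers.

For arbitrary $\{0,1\}$-valued losses, Hanneke, Meng and Shaeiri (2025), building on Hopkins et al. (2022), showed that realizable learnability implies agnostic learnability. Their reduction turns a realizable bound of order $1/\epsilon$ into an agnostic bound of order $1/\epsilon^3$. The realizable sample complexity itself is governed by leave-one-out prediction, that is, by orientations of one-inclusion graphs (Aden-Ali et al., 2023; Asilis et al., 2024).

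Shalev-Shwartz et al. (2010) proved that the minimal training error of a learnable problem converges to the optimal risk, with a polynomial loss in the rate. Our lower bound starts from their idea of running the learner on an empirical distribution. The maximum discrepancy of Bartlett, Boucheron and Lugosi (2002) also compares two halves of a sample, but it measures uniform convergence, which learning does not require. The expectation that excess risk should match the optimism of the training error underlies the slope heuristics of Birgé and Massart (2007). We credit further techniques where they are used.

## 2 Background and Notation

Let $\mathcal X,\mathcal Z,\mathcal Y$ be the input, output and label spaces, and let $\emptyset\ne\mathcal H\subseteq\mathcal Z^{\mathcal X}$. For an example $w=(x,y)$, write $\ell(h,w)=\ell(h(x),y)$. We say that $h$ *accepts* $w$ if this loss is 0 and *rejects* $w$ otherwise.

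For a distribution $D$ and a finite sequence $S$ of examples, let $L_D(h)$ and $L_S(h)$ be the average losses. Put
$$L_D^*=\inf_{h\in\mathcal H}L_D(h),\qquad \mathrm{ex}_D(h)=L_D(h)-L_D^*,\qquad \mathrm{opt}(S)=\min_{h\in\mathcal H}L_S(h).$$

**Definition 1 (Sample complexities).** A learner is a randomized map from samples to $\mathcal H$.

- $m_{\rm ag}(\epsilon,\delta)$ is the least sample size at which some learner has $\mathrm{ex}_D\le\epsilon$ with probability at least $1-\delta$, for every $D$.
- $m_{\rm ag}(\epsilon)$ is the least sample size at which some learner has $\mathbb E\,\mathrm{ex}_D\le\epsilon$, for every $D$.
- $m_{\rm re}(\epsilon)$ is defined like $m_{\rm ag}(\epsilon)$, but only over distributions for which some $h\in\mathcal H$ has $L_D(h)=0$.

Clearly $m_{\rm re}(\epsilon)\le m_{\rm ag}(\epsilon)$. We also use the expected training error and its gap to the optimal risk:
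$$e_n(D)=\mathbb E_{S\sim D^n}\,\mathrm{opt}(S),\qquad g_n(D)=L_D^*-e_n(D)\in[0,1].$$

Throughout, $0<\epsilon\le1/4$, $0<\delta\le1/8$, and
$$\lambda=\ln(1/\epsilon),\qquad m=\max\{m_{\rm re}(\epsilon),\lceil1/\epsilon\rceil\},\qquad M=m\lambda^2 .$$
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 3 Setup

Our only assumption on the loss is that its values lie in $\{0,1\}$. The spaces may be infinite, and outputs may dominate one another. Some restriction on the values is necessary, since with three loss values realizable learnability need not imply agnostic learnability (Hopkins et al., 2022).

Learners are proper, as in the definition of Trauger et al., except in Section 5.1. Our lower bounds need this. An improper learner might, for instance, have access to an output that accepts every label.

To avoid questions of measurability, we take distributions to have countable support. The same proofs apply to general distributions whenever the functions that occur are measurable.

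## 4 The Splitting Dimension

Shattering asks whether a class can fit many patterns. Under a forgiving loss this may be harmless, because another hypothesis may do better than all the shattering ones at once. The following definition counts only the flexibility that improves on the best single hypothesis.

**Definition 2 (Splitting dimension).** Let $P$ be a sequence of $2n$ examples, with repetitions allowed. Let $P_{1/2}$ be its subsequence at a uniformly random set of $n$ positions. We say that $(\mathcal H,\ell)$ *$\epsilon$-splits* $P$ if
$$\mathrm{opt}(P)-\mathbb E\,\mathrm{opt}(P_{1/2})>\epsilon .$$
The dimension $\mathrm{Sdim}_\epsilon$ is the supremum of the $n$ for which some sequence of length $2n$ is $\epsilon$-split. It is 0 if there is no such $n$.

For intuition, take $d$ points that are Natarajan-shattered under the multiclass 0-1 loss, and repeat each point $t$ times with each of its two labels. The best error on the whole sequence is $1/2$. A random half has an imbalance of order $\sqrt t$ at each point, so it can be fit better by order $1/\sqrt t$. This is the familiar term $d/\epsilon^2$.

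The dependence on $\delta$ is governed by a simpler quantity.

**Definition 3 (Pair number).**
$$B_\epsilon=\sup_{D}\ \sup_{h,h'\in\mathcal H}\ \frac{\Pr_{w\sim D}[\ell(h,w)\ne\ell(h',w)]}{\max\{\epsilon,\ \mathrm{ex}_D(h),\ \mathrm{ex}_D(h')\}^2}.$$

### 4.1 Characterizing the Sample Complexity of Forgiving 0-1 Loss Functions

**Theorem 1.** *For every $\{0,1\}$-valued loss and every class $\mathcal H$,*
$$m_{\rm ag}(C\epsilon)\le C\,(\mathrm{Sdim}_\epsilon+M)\qquad\text{and}\qquad \mathrm{Sdim}_{C\epsilon}\le16\,m_{\rm ag}(\epsilon)+9M.\tag{1}$$
*Moreover,*
$$m_{\rm ag}(C\epsilon,\delta)\le C\Big(\mathrm{Sdim}_\epsilon+M+\big(B_\epsilon+\tfrac{\lambda}{\epsilon}\big)\ln\tfrac1\delta\Big),\tag{2}$$
$$m_{\rm ag}(\epsilon,\delta)\ge c\,\big(B_\epsilon-\tfrac{48}{\epsilon}\big)\ln\tfrac1\delta,\qquad m_{\rm ag}(4\epsilon)\le C\lambda\big(m_{\rm ag}(\epsilon,\delta)+\tfrac1\epsilon\big).\tag{3}$$

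Since $m_{\rm re}\le m_{\rm ag}$, the bounds (1) determine $m_{\rm ag}$ up to constants whenever the splitting dimension dominates $M$. In all cases, (1)–(3) give the formula in the introduction, up to powers of $\ln(1/\epsilon)$, a constant rescaling of $\epsilon$, and an additive $\ln(1/\delta)/\epsilon$.

The theorem rests on two lemmas. We begin with necessity.

**Lemma 1.** *If $s\ge16\,m_{\rm ag}(\epsilon)+9M$, then $g_s(D)\le C\epsilon$ for every $D$.*

*Proof sketch.* Run a learner on the empirical distribution of a large sample. It must fit that sample almost optimally while seeing at most a sixteenth of it. With Gaussian fluctuations, it could then capture only a fraction of the gap $g_s$, so the gap would have to be small. The obstacle is that hypotheses may memorize examples. We remove it by replacing the learner's output with a member of a short list built from a realizable learner. On a short list, a Gaussian-style comparison is valid. The full proof is in Appendix B.

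Sufficiency comes from a guarantee that adapts to the distribution.

**Lemma 2.** *For every integer $n\ge2M$ there is a learner that uses at most $17n$ examples and satisfies, for every $D$,*
$$\mathbb E\,L_D(\hat h)\le2e_{32n}(D)-e_n(D)+C\epsilon .$$
*In particular, $\mathbb E\,\mathrm{ex}_D(\hat h)\le g_n(D)+C\epsilon$.*

*Proof sketch.* To imitate an unknown hypothesis $h$, a realizable learner must be told which examples $h$ accepts. We let its current output guess this, and we enumerate the positions of the wrong guesses. Wrong rejections are rare by the realizable guarantee. Wrong acceptances may be frequent, but once they are more likely than wrong rejections, the current output is already better than $h$ and we can stop. This yields a short list. We then show that the risk of empirical risk minimization on the list is bounded by an extrapolation of training errors. The full proof is in Appendix C.

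### 4.2 Relation to Other Dimensions

If the loss class has VC dimension $V$, then uniform convergence and inequality (6) below give $\mathrm{Sdim}_\epsilon=O(V/\epsilon^2)$. In the setting of Trauger et al. we have $V=O(\mathrm{GNdim}\cdot\log k)$, so Theorem 1 refines their upper bound.

For binary classes the splitting term dominates. With infinite spaces the realizable term can dominate instead, just as the DS dimension can exceed the Natarajan dimension. Our example uses the complexes that Brukhim et al. (2022) used for that separation.

**Proposition 1.** *There is a problem with $\mathrm{Sdim}_\epsilon=O(\ln(1/\epsilon)/\epsilon^2)$ for all $\epsilon$ and $m_{\rm re}(\epsilon)=\infty$ for all $\epsilon<1/16$.*

*Proof.* Januszkiewicz and Świątkowski (2003) construct finite flag-no-square pseudomanifolds of every dimension. That is, for every $k\ge2$ there is a finite graph with no induced 4-cycle in which all maximal cliques have $k$ vertices and every clique of $k-1$ vertices lies in exactly two maximal cliques. Take the disjoint union of these graphs. Let $\mathcal X$ be a single point, $\mathcal Y$ the vertices, $\mathcal H=\mathcal Z$ the maximal cliques, and $\ell(z,y)=\mathbf 1[y\notin z]$.

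A graph on $v$ vertices with no induced 4-cycle has $O(v^2)$ maximal cliques (Farber, 1989). On the subsequences of a sequence of length $2n$, the value $\mathrm{opt}$ is therefore attained within a fixed set of $O(n^2)$ hypotheses. Hoeffding's inequality for sampling without replacement bounds the gain from splitting by $C\sqrt{\ln(2n)/n}$. This proves the first claim.

Suppose that $m_{\rm re}(\epsilon)<\infty$ for some $\epsilon<1/16$, and take the rule of Lemma 3 below. In the $k$-th graph, the two vertices that extend a clique of size $k-1$ are not adjacent, so every output rejects at least one of them. Double counting gives a maximal clique on which the rule makes at least $k/2$ leave-one-out errors in expectation. For $k\ge m$, Lemma 3 allows at most $8\epsilon k<k/2$, a contradiction. ∎

## 5 Applications of Characterization

### 5.1 From Realizable to Agnostic Learning

Let $\mathcal O\subseteq\mathcal Z^{\mathcal X}$ be any set of permitted predictors. A superscript $\mathcal O$ indicates that learners must output members of $\mathcal O$ while competing with $\mathcal H$. Taking $\mathcal O=\mathcal Z^{\mathcal X}$ gives improper learning.

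**Corollary 1.** *For every $\{0,1\}$-valued loss and all $\mathcal H$ and $\mathcal O$,*
$$m^{\mathcal O}_{\rm ag}(C\epsilon,\delta)\le C\left(\frac{\lambda^2\,\big(m^{\mathcal O}_{\rm re}(\epsilon)+1/\epsilon\big)}{\epsilon}+\frac{\lambda\ln(1/\delta)}{\epsilon^2}\right).$$

*Proof.* Lemmas 3 and 4 do not use properness. Apply Lemma 4(b) to a realizable learner with outputs in $\mathcal O$, with $m$ defined from $m_{\rm re}^{\mathcal O}$ and $T=\lceil m\lambda+\ln(6/\delta)/\epsilon\rceil$. With probability at least $1-\delta/2$, the list $\mathcal F\subseteq\mathcal O$ contains a predictor of risk at most $L_D^*+69\epsilon$. Minimize the empirical risk over $\mathcal F$ on $C\ln(|\mathcal F|/\delta)/\epsilon^2$ fresh examples, and use $\log_2|\mathcal F|\le250\,\epsilon T\lambda$. ∎

Thus a realizable bound $d/\epsilon$ always gives an agnostic bound $\tilde O(d/\epsilon^2)$. This covers set-valued feedback, list-valued hypotheses and thresholded metrics over arbitrary spaces. Binary classification shows that the factor $1/\epsilon$ is necessary.

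### 5.2 How Much Forgiveness Saves

Suppose that $\mathcal X,\mathcal Y,\mathcal Z$ are finite. Let $\gamma_D$ be the centered Gaussian vector indexed by $\mathcal H$ with the same covariance as $(\ell(h,w))_{h\in\mathcal H}$ for $w\sim D$. Define
$$\Gamma=\sup_D\ \mathbb E\max_{h:\ \mathrm{ex}_D(h)=0}\gamma_D(h).$$
This is the largest Gaussian width of a set of tied optimal hypotheses.

**Corollary 2.** *For every finite problem,*
$$c\,\Gamma^2\le\liminf_{\epsilon\to0}\epsilon^2m_{\rm ag}(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^2m_{\rm ag}(\epsilon)\le C\,\Gamma^2 .$$

**Corollary 3.** *Let $\mathcal X=[d]$, $\mathcal Z=[k]$ with $k\ge2$, and $\mathcal H=\mathcal Z^{\mathcal X}$. For all sufficiently small $\epsilon$, the following hold with universal constants.*

| Task | Labels | Loss | $m_{\rm ag}(\epsilon)$ |
|---|---|---|---|
| Avoid the label | $[k]$ | $\mathbf 1[z=y]$ | $\Theta(d\log k/(k\epsilon^2))$ |
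| Match the label | $[k]$ | $\mathbf 1[z\ne y]$ | $\Theta(d/\epsilon^2)$ |
| Set learning | $2^{[k]}$ | $\mathbf 1[z\notin y]$ | $\Theta(d\log k/\epsilon^2)$ |

The proofs are in Appendix D. All three problems satisfy the assumptions of Trauger et al. and have $\mathrm{GNdim}=d$. The last row shows that the factor $\log k$ in their upper bound can be necessary. The first row shows that avoiding a label is easier than matching it by a factor $k/\log k$. In particular, their stated lower bound $\Omega(\mathrm{GNdim}/\epsilon^2)$ cannot hold with a constant independent of the loss.

## 6 Conclusion and Future Work

For every forgiving loss, the additional cost of agnostic over realizable learning is determined by how well the class fits random halves of finite sequences. No uniform convergence and no structure on the outputs is needed.

Two gaps remain. We do not know whether the factor $\log^2(1/\epsilon)$ on the realizable term can be removed. For improper learners, Corollary 1 gives the optimal worst-case overhead up to logarithms, but we do not have a formula that is tight for each problem.

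## Appendix A. Short Lists and a Comparison Inequality

The statements involving $M$ are vacuous if $m=\infty$. We therefore fix a learner $\mathcal A$ that uses $m$ examples and has expected risk at most $\epsilon$ on realizable distributions. It is defined on all samples, realizable or not.

### A.1 Leave-one-out prediction

The next lemma is the resampling argument of Asilis et al. (2024), with one heavy example added to handle short sequences.

**Lemma 3.** *There is a randomized rule $\mathcal B$ that maps finite multisets of examples to outputs of $\mathcal A$ and has the following property. If some $h\in\mathcal H$ accepts all of $w_1,\dots,w_k$, then*
$$\sum_{i=1}^k\Pr\big[\mathcal B(\{w_j\}_{j\ne i})\text{ rejects }w_i\big]\le8\epsilon\max\{m,k\}.$$

*Proof.* On the empty multiset, return any fixed output of $\mathcal A$. This handles $k=1$ because $\epsilon m\ge1$.

For $k\ge2$, put $q=\max\{m,k\}$. Given $k-1$ examples, $\mathcal B$ picks one uniformly as an anchor. It gives mass $1/(q-1)$ to each of the others and the remaining mass to the anchor. It then runs $\mathcal A$ on $m$ draws from this distribution.

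Let $p_{ij}$ be the probability of rejecting $w_i$ when $i$ is left out and $j$ is the anchor. Let $D_j$ give mass $1/q$ to every index $i\ne j$ and the remaining mass to $j$. The induced distribution on examples is realizable. A sample of $m$ indices from $D_j$ avoids $i$ with probability $(1-1/q)^m\ge1/4$, and conditionally on this event it has the law used by $\mathcal B$. Hence
$$\epsilon\ge\sum_{i\ne j}\frac{p_{ij}}{4q}.$$
Summing over $j$ and dividing by $k-1$ bounds the sum in the lemma by $4\epsilon qk/(k-1)\le8\epsilon q$. ∎

### A.2 The list

Fix an integer $T\ge m\lambda$, and note that $\epsilon T\ge\lambda$. Take examples $w_1,\dots,w_T$ and seeds $u_1,\dots,u_T$ for $\mathcal B$. The seeds are independent of each other and of everything else.

For each $E\subseteq[T]$ with $|E|\le170\,\epsilon T$, perform the following *run*. Start with an empty multiset $Q$. For $t=1,\dots,T$:

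1. Compute $f_t=\mathcal B(Q;u_t)$.
2. Add $w_t$ to $Q$ if $f_t$ accepts it and $t\notin E$, or if $f_t$ rejects it and $t\in E$.

Let $\mathcal F$ consist of all the $f_t$ from all runs. Since $\sum_{j\le K}\binom Tj\le\epsilon^{-K}(1+\epsilon)^T$ and $\ln T=\ln(\epsilon T)+\lambda\le2\epsilon T$, we have
$$\log_2|\mathcal F|\le250\,\epsilon T\lambda.\tag{4}$$

Enumerating the positions of mistakes follows Ben-David, Pál and Shalev-Shwartz (2009). The use of a reverse and a forward martingale below follows Aden-Ali et al. (2023). The stopping time is what lets us dispense with any guarantee on wrong acceptances.

**Lemma 4.**

*(a) Let $\Xi$ be a random variable, let $h=h(\Xi)\in\mathcal H$, and let $w_1,\dots,w_N$ be exchangeable given $\Xi$, where $N>T$. There is $f\in\mathcal F$, determined by $\Xi$, $w_1,\dots,w_T$ and the seeds, such that for all $j>T$,*
$$\mathbb E\,\ell(f,w_j)\le\mathbb E\,\ell(h,w_j)+74\epsilon .$$

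*(b) If the examples are i.i.d. from $D$ and $h\in\mathcal H$ is fixed, then $\min_{f\in\mathcal F}L_D(f)\le L_D(h)+68\epsilon$ with probability at least $1-3e^{-\epsilon T}$.*

*Proof.* Consider the ideal run, in which $Q_t$ consists of the examples among $w_1,\dots,w_t$ that $h$ accepts, and $f_t=\mathcal B(Q_{t-1};u_t)$. Define
$$R_t=\mathbf 1[h\text{ accepts }w_t,\ f_t\text{ rejects }w_t],\qquad A_t=\mathbf 1[h\text{ rejects }w_t,\ f_t\text{ accepts }w_t].$$
Let $\mathcal G_t$ be generated by $\Xi$, all seeds, and $w_1,\dots,w_{t-1}$. Let $\bar R_t$ and $\bar A_t$ be the conditional means given $\mathcal G_t$. Let $\tau$ be the first $t\le T$ with $\bar R_t-\bar A_t\le68\epsilon$, or $T+1$ if there is none. The events $\{\tau=t\}$ and $\{\tau>t\}$ belong to $\mathcal G_t$.

*Wrong rejections are rare.* Condition on $\Xi$, the multiset $\{w_1,\dots,w_t\}$, and all examples and seeds with index greater than $t$. This determines $Q_t$ and $R_{t+1},\dots,R_T$, and it leaves $w_t$ uniform in the multiset. By Lemma 3, the conditional probability that $R_t=1$ is at most
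$$p_t=\min\{1,\ 8\epsilon\max\{m,t\}/t\}.$$
Comparison with an integral gives $\sum_{t\le m}p_t\le8\epsilon m\lambda$. Hence $\sum_{t\le T}p_t\le16\epsilon T$.

*Concentration.* An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{I-2p}\le1$ and $\mathbb Ee^{p/2-I}\le1$. We multiply these bounds conditionally, backward in time for the first inequality below and forward for the other two. By Markov's inequality, with probability at least $1-3e^{-\epsilon T}$,
$$\sum_{t\le T}R_t\le2\sum_{t\le T}p_t+\epsilon T\le33\epsilon T,$$
$$\sum_{t\le T}\bar R_t\le2\sum_{t\le T}R_t+2\epsilon T\le68\epsilon T,$$
$$\sum_{t<\tau}A_t\le2\sum_{t<\tau}\bar A_t+\epsilon T .$$
Call this the good event.

*The stopped predictor is in the list.* On the good event, the second inequality forces $\tau\le T$. For $t<\tau$ we have $\bar A_t\le\bar R_t$, so the third gives $\sum_{t<\tau}A_t\le137\epsilon T$. Thus $E=\{t<\tau:R_t+A_t=1\}$ has size at most $170\epsilon T$. The run with this $E$ computes the same $f_1,\dots,f_\tau$ as the ideal run, so $f_\tau\in\mathcal F$.

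For (b), take $\Xi$ constant and note that $\bar R_t-\bar A_t=L_D(f_t)-L_D(h)$.

For (a), the examples $w_j$ and $w_t$ have the same conditional law given $\mathcal G_t$. Therefore
$$\mathbb E\big[\mathbf 1[\tau\le T]\,(\ell(f_\tau,w_j)-\ell(h,w_j))\big]=\sum_{t\le T}\mathbb E\big[\mathbf 1[\tau=t]\,(\bar R_t-\bar A_t)\big]\le68\epsilon .$$
Set $f=f_\tau$ on the good event and $f=f_1$ otherwise. The good event fails with probability at most $3\epsilon$, which changes the expectation by at most $6\epsilon$. ∎

### A.3 Comparing fluctuations

The next lemma is a Sudakov–Fernique inequality for bounded summands. Its proof combines Lindeberg's replacement method with the smooth maximum, as in Chatterjee (2005).

**Lemma 5.** *Let $F$ be a finite set and $b\in\mathbb R^F$. Let $U_1,\dots,U_r$ be independent centered random vectors in $[-K,K]^F$, and likewise $V_1,\dots,V_r$. Suppose that for all $i$ and all $f,f'\in F$,*
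$$4\,\mathbb E\big(U_i(f)-U_i(f')\big)^2\le\mathbb E\big(V_i(f)-V_i(f')\big)^2 .$$
*Then*
$$\mathbb E\min_F\Big(b+\sum_iU_i\Big)\ge\mathbb E\min_F\Big(b+\sum_iV_i\Big)-2K\log_2|F| .$$

*Proof.* After negating all vectors, it suffices to prove the corresponding upper bound for maxima. We may take the two families to be independent of each other.

Put $\beta=\ln2/(2K)$ and $\phi(x)=\beta^{-1}\ln\sum_fe^{\beta x(f)}$. Let $\rho_x$ be the distribution on $F$ proportional to $e^{\beta x(f)}$. For $u\in[-K,K]^F$,
$$\tfrac{d^2}{ds^2}\phi(x+su)=\beta\operatorname{Var}_{\rho_{x+su}}(u).$$
For $s\in[0,1]$, the ratio $\rho_{x+su}/\rho_x$ lies in $[1/2,2]$. A variance is a minimum of mean squared deviations, so the two variances of $u$ are also within a factor 2. Taylor's formula gives
$$\tfrac\beta4\operatorname{Var}_{\rho_x}(u)\le\phi(x+u)-\phi(x)-\langle\rho_x,u\rangle\le\beta\operatorname{Var}_{\rho_x}(u).$$
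Now $\operatorname{Var}_\rho(u)=\frac12\sum_{f,f'}\rho(f)\rho(f')(u(f)-u(f'))^2$. The hypothesis therefore yields $\mathbb E\phi(x+U_i)\le\mathbb E\phi(x+V_i)$ for every $x$. Replace the summands one at a time, and use $\max x\le\phi(x)\le\max x+2K\log_2|F|$. ∎

In the remaining appendices, $\xi_j(f)=\ell(f,w_j)-L_D(f)$. We omit $D$ from $e_n$, $g_n$, $\mathrm{ex}$ and $L^*$ when it is clear.

## Appendix B. The Splitting Dimension Is Necessary

### B.1 Proof of Lemma 1

Let $n=m_{\rm ag}(\epsilon)$ and $T=\lceil m\lambda\rceil$, so that $T\lambda\le2M$. Fix $D$ and an integer $t\ge\max\{16n,2M\}$, and put $N=T+t$. We claim that
$$g_{t+T}\le\tfrac12g_t+C\epsilon.\tag{5}$$

Draw $w_1,\dots,w_N$ independently from $D$, and draw $J_1,\dots,J_n$ independently and uniformly from $[N]$. Let $\Xi$ consist of $(w_{J_1},\dots,w_{J_n})$ and the seed of a learner attaining $m_{\rm ag}(\epsilon)$. Let $h\in\mathcal H$ be that learner's output.

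The sequence $(w_j)$ is exchangeable given $\Xi$. Applying the learner's guarantee to the empirical distribution of this sequence gives $\mathbb E\ell(h,w_j)\le e_N+\epsilon$ for each $j$. Lemma 4(a) then provides $f\in\mathcal F$ with
$$\mathbb E\sum_{j>T}\ell(f,w_j)\le t\,(e_N+75\epsilon).$$

Condition on the indices $J_i$, on $w_1,\dots,w_T$, and on all seeds. This fixes $\mathcal F$ and $I=\{J_1,\dots,J_n\}\setminus[T]$, while $S=(w_j)_{j>T}$ remains i.i.d. The predictor $f$ depends on $S$ only through $(w_j)_{j\in I}$. Conditionally, therefore,
$$\mathbb E\sum_{j>T}\ell(f,w_j)=\mathbb E\Big[tL_D(f)+\sum_{j\in I}\xi_j(f)\Big]\ge\mathbb E\min_{\mathcal F}\Big(tL_D+\sum_{j\in I}\xi_j\Big).$$

Partition the $t$ indices of $S$ into blocks. Each $j\in I$ is grouped with 15 indices outside $I$, and the remaining indices form singletons. This is possible because $t\ge16n$. For a block containing $j\in I$ let $U=\xi_j$, and for a singleton let $U=0$. For every block let $V=\frac12\sum_{i\in\text{block}}\xi_i$.

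Lemma 5 applies with $K=8$. Since $\mathcal F\subseteq\mathcal H$, the last expectation is at least
$$\mathbb E\min_{\mathcal F}\tfrac t2(L_D+L_S)-16\log_2|\mathcal F|\ \ge\ \tfrac t2(L^*+e_t)-C\epsilon t,$$
where we used (4). Removing the conditioning gives $\frac12(L^*+e_t)\le e_N+C\epsilon$, which is (5).

Let $r=\lceil\log_2(1/\epsilon)\rceil\le3\lambda$, so that $rT\le6M$. If $s\ge16n+9M$, we may apply (5) $r$ times, starting from $t=s-rT$. This gives $g_s\le2^{-r}+2C\epsilon$, and $2^{-r}\le\epsilon$. ∎

### B.2 The second inequality in (1)

Let $P$ have length $2s$, and let $D$ be uniform on $P$. We compare sampling with and without replacement, as in Hoeffding (1963).

Draw $s$ positions with replacement, and then choose a uniformly random $s$-set of positions containing them. By symmetry this set is uniform, and given the set, each draw is uniform in it. The expected minimum is at most the minimum of the expectations, so $e_s(D)\le\mathbb E\,\mathrm{opt}(P_{1/2})$. Since $L_D^*=\mathrm{opt}(P)$,
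$$\mathrm{opt}(P)-\mathbb E\,\mathrm{opt}(P_{1/2})\le g_s(D).\tag{6}$$
Lemma 1 now bounds $\mathrm{Sdim}_{C\epsilon}$. ∎

### B.3 Proof of (3)

Fix $D,h,h'$. Let $r$ be the numerator in Definition 3 and $x=\max\{\epsilon,\mathrm{ex}(h),\mathrm{ex}(h')\}$. If $r<48x$, then $r/x^2\le48/\epsilon$. We may therefore assume that $r\ge48x$.

Let $\psi$ be the centered version of $\ell(h,\cdot)-\ell(h',\cdot)$. Then $|\psi|\le2$ and $r/2\le r-x^2\le\mathbb E\psi^2\le r$. Put $\eta=12x/r\le1/4$ and $D_\pm=(1\pm\eta\psi)D$. We have
$$L^*_{D_+}+L^*_{D_-}\le L_{D_+}(h')+L_{D_-}(h)\le2L_D^*+2x-\eta\,\mathbb E\psi^2\le2L_D^*-4x .$$
Every $f\in\mathcal H$ satisfies $L_{D_+}(f)+L_{D_-}(f)\ge2L_D^*$. So no hypothesis has excess risk at most $\epsilon$ under both distributions, and a learner yields a test between them with both error probabilities at most $\delta$.

Also, $\mathrm{KL}(D_+\|D_-)\le\chi^2(D_+\|D_-)\le8\eta^2r$. For a test on $n$ examples, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-8n\eta^2r}$. Hence $n\ge c\,(r/x^2)\ln(1/\delta)$, which proves the first inequality in (3).

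For the second, run an $(\epsilon,\delta)$-learner on $\lceil\lambda\rceil$ independent samples. With probability at least $1-\epsilon$, some output $f$ has $\mathrm{ex}(f)\le\epsilon$. Return the output with the least error on $N$ fresh examples.

Consider a rival with excess risk $x\ge2\epsilon$. Its loss minus that of $f$ has mean at least $x/2$ and second moment at most $B_\epsilon x^2$. By Bernstein's inequality, it is selected with probability at most $\exp(-cN/(B_\epsilon+1/\epsilon))$. Thus $N=C\lambda(B_\epsilon+1/\epsilon)$ gives expected excess risk at most $4\epsilon$. Finally, the first inequality in (3) gives $B_\epsilon\le C(m_{\rm ag}(\epsilon,\delta)+1/\epsilon)$. ∎

## Appendix C. The Splitting Dimension Is Sufficient

The learner builds $\mathcal F$ from $T$ examples. It then returns a minimizer $\hat h$ of $L_S$ over $\mathcal F$, where $S$ consists of the next $16n$ examples and $n\ge T\lambda$.

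Condition on $\mathcal F$ and apply Lemma 5 with $b=nL_D$ and $K=2$. Take $U_i=\frac18\sum\xi_j$, summed over the $i$-th block of 16 examples of $S$, and let $V_i$ be the centered loss vector of a single fresh example. Then $b+\sum_iU_i=n(2L_S-L_D)$. Since $\mathcal F\subseteq\mathcal H$, we obtain from (4) that
$$\mathbb E\Big[\min_{\mathcal F}(2L_S-L_D)\,\Big|\,\mathcal F\Big]\ge e_n-\frac{4\log_2|\mathcal F|}{n}\ge e_n-C\epsilon.\tag{7}$$

### C.1 Proof of Lemma 2 and the first inequality in (1)

Take $T=\lceil m\lambda\rceil$. By the definition of $\hat h$,
$$L_D(\hat h)=2L_S(\hat h)-(2L_S-L_D)(\hat h)\le2\min_{\mathcal F}L_S-\min_{\mathcal F}(2L_S-L_D).$$

For the analysis only, extend the data to $32n$ independent examples. Let $\Xi$ be their multiset, and let $h(\Xi)$ minimize the empirical risk on it over $\mathcal H$. Then $\mathbb E\ell(h,w_j)=e_{32n}$ for every $j$, so Lemma 4(a) gives
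$$\mathbb E\min_{\mathcal F}L_S\le e_{32n}+74\epsilon .$$
Together with (7), this proves the first claim of Lemma 2. The second follows from $e_{32n}\le L^*$.

Now suppose also that $n>\mathrm{Sdim}_\epsilon$. A random half of an i.i.d. sample is i.i.d., so $e_{2t}-e_t\le\epsilon$ for every $t\ge n$. Hence $e_{32n}\le e_n+5\epsilon$, and Lemma 2 gives
$$L^*\le\mathbb E\,L_D(\hat h)\le e_n+C\epsilon\le L^*+C\epsilon.\tag{8}$$
This proves the first inequality in (1). It also shows that $g_n\le C\epsilon$. ∎

### C.2 Proof of (2)

Take $T=\lceil m\lambda+\ln(6/\delta)/\epsilon\rceil$. Let $n$ be a sufficiently large constant multiple of the right side of (2), so that $n\ge\max\{T\lambda,2M\}$ and $n>\mathrm{Sdim}_\epsilon$.

By Lemma 4(b), with probability at least $1-\delta/2$ there is $f^*\in\mathcal F$ with $\mathrm{ex}(f^*)\le69\epsilon$. Condition on such a list, and define
$$\Delta(f)=(L_D-L_S)(f)-(L_D-L_S)(f^*),\qquad R=\max_{f\in\mathcal F}\big[2\Delta(f)-L_D(f)+L_D(f^*)\big]\ge0 .$$
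By (7) and the bound $g_n\le C\epsilon$ from (8),
$$\mathbb ER=L_D(f^*)-\mathbb E\min_{\mathcal F}(2L_S-L_D)\le C_1\epsilon$$
for a universal constant $C_1\ge69$.

Put $x(f)=\max\{\mathrm{ex}(f),10C_1\epsilon\}$ and $Z=\max_{f\in\mathcal F}\Delta(f)/x(f)$. Since $2\Delta(f)\le R+x(f)$, we have $\mathbb EZ\le0.55$.

The variable $Z$ is the supremum of a centered empirical process on $N=16n$ examples. Its functions are bounded by $1/\epsilon$ and, by Definition 3, have variance at most $B_\epsilon$. Bousquet's (2002) inequality states that with probability at least $1-e^{-\kappa}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2\kappa\,(B_\epsilon+2\,\mathbb EZ/\epsilon)}{N}}+\frac{\kappa}{3\epsilon N}.$$
For $\kappa=\ln(2/\delta)$, our choice of $n$ makes the right side at most $3/4$. On this event,
$$\mathrm{ex}(\hat h)\le69\epsilon+\Delta(\hat h)\le69\epsilon+\tfrac34\,x(\hat h),$$
and therefore $\mathrm{ex}(\hat h)\le10C_1\epsilon$. ∎

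## Appendix D. Finite Problems

### D.1 Proof of Corollary 2

Let $G_n=\sup_Dg_n(D)$. We first show that $\sqrt n\,G_n\to\Gamma$. For $S\sim D^n$,
$$\sqrt n\,g_n(D)=\mathbb E\max_{h\in\mathcal H}\big[\sqrt n\,(L_D-L_S)(h)-\sqrt n\,\mathrm{ex}_D(h)\big].$$
These maxima have uniformly bounded second moments, so convergence in law implies convergence of their means.

Fixing $D$ and keeping only its optimal hypotheses, the central limit theorem gives $\liminf\sqrt n\,G_n\ge\Gamma$. Conversely, take any sequence $D_n$ and pass to a subsequence converging to some $D$. A hypothesis that is not optimal for $D$ has $\sqrt n\,\mathrm{ex}_{D_n}(h)\to\infty$ and does not affect the limit. Drop the nonnegative penalties of the other hypotheses. The central limit theorem for triangular arrays then gives $\limsup\sqrt n\,G_n\le\Gamma$.

A consistent learner shows that $m_{\rm re}(\epsilon)\le\lceil(1+\ln|\mathcal H|)/\epsilon\rceil$, so $M=o(\epsilon^{-2})$. Lemma 2 now gives $m_{\rm ag}(C\epsilon)\le(17\,\Gamma^2+o(1))/\epsilon^2$, and Lemma 1 gives $16\,m_{\rm ag}(\epsilon)+9M\ge(c\,\Gamma^2-o(1))/\epsilon^2$. ∎

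### D.2 Proof of Corollary 3

With independent standard Gaussians $\zeta_w$, we may write
$$\gamma_D(h)=\sum_w\sqrt{D(w)}\,\zeta_w\,\big(\ell(h,w)-L_D(h)\big).$$
Among optimal hypotheses, the term involving $L_D(h)$ is a common centered shift, so we may drop it.

Since $\mathcal H=\mathcal Z^{\mathcal X}$, the expected maximum equals $\sum_x\sqrt{D(x)}\,\Gamma_x$, where $\Gamma_x$ is the corresponding width for the conditional distribution at $x$. By Cauchy–Schwarz, which is tight for the uniform marginal, $\Gamma$ is $\sqrt d$ times its value for $d=1$.

So let $d=1$. Let $\mu_j=\Theta(\sqrt{\log j})$ be the expected maximum of $j$ independent standard Gaussians, with $\mu_1=0$.

- *Avoiding the label.* The optimal outputs are the least likely labels. If there are $j$ of them, each of mass $p\le1/k$, the width is $\sqrt p\,\mu_j$. The uniform distribution maximizes this, so $\Gamma^2=\Theta(\log k/k)$.
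- *Matching the label.* The optimal outputs are the most likely labels. If there are $j$ of them, each has mass at most $1/j$, and equality is possible. So $\Gamma^2=\max_{j\le k}\mu_j^2/j=\Theta(1)$.
- *Set learning.* There are $k$ Gaussian variables, each of variance at most $1/4$. For a uniformly random subset as label, all outputs are optimal and the variables are independent with variance $1/4$. So $\Gamma^2=\Theta(\log k)$.

Corollary 2 completes the proof. ∎
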